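# Almost Linear Size Binary Formulations of Stable Set May Require Almost Exponentially Large Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear systems in the node variables whose binary solutions are the stable sets of a graph with $n$ nodes, where box constraints are not counted. Hojny showed that $m$ inequalities may require coefficients of size $2^{\Omega(n/m)}$, which is exponential only for constant $m$. We show that the decay in $m$ can almost be eliminated. For fixed $0\le\kappa\le\mu<1$, we construct graphs that have a formulation with at most $n^\kappa$ inequalities, but need coefficients with $n^{(1-\mu)/(1-\kappa)-o(1)}$ bits in every formulation with at most $n^\mu$ inequalities. Thus, coefficients of size $2^{n^{1-\varepsilon}}$ can be unavoidable with $n^{1-\varepsilon}$ inequalities, even if this exceeds the minimum number by a polynomial factor. For $k$ up to $n^{\Omega(1/\log\log n)}$, we also find graphs with a formulation of size at most $k$ that need coefficients of size $2^{\Omega(n)}$ in every formulation of size $O(k)$. Conversely, for every graph, $o(n)$ inequalities beyond the minimum reduce the coefficients to $2^{o(n)}$.

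## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes and at least one edge, and let $\mathcal S(G)\subseteq\{0,1\}^V$ consist of the incidence vectors of its stable sets. Following Hojny [8], we call an integral system $Cx\le b$ a *binary formulation* of $\mathcal S(G)$ if its solutions in $\{0,1\}^V$ are exactly the points of $\mathcal S(G)$. Its *size* is its number of rows, and its *height* $W$ is the largest absolute value of an entry of $C$. We denote the minimum size of a binary formulation by $\theta(G)$. Throughout, $[n]=\{1,\dots,n\}$ and logarithms have base 2.

Small size and small height are each well understood. A *threshold graph* is a graph whose nodes can be arranged in a *threshold sequence*, in which each node is either *dominating*, i.e., adjacent to all earlier nodes, or adjacent to no earlier node. Chvátal and Hammer [4] proved that $\theta(G)$ is the least number of threshold graphs on $V$ whose edge sets have union $E$. The resulting formulation can be written with height $2^{O(n)}$. At the other extreme, the inequalities
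$$\deg(v)\,x_v+\sum_{u:\{u,v\}\in E}x_u\le \deg(v),\qquad v\in V,$$
form a formulation of size $n$ and height less than $n$.

Between these extremes, Hojny [8, Theorem 2] found, for even $n$, a threshold graph for which every formulation of size $m$ has height greater than $2^{n/(2m)-2}$. He suggested looking for further substructures that force large coefficients. To the best of our knowledge, his bound has not been improved. Related work concerns the number of inequalities when coefficients are unrestricted [2, 10], the coefficients of formulations with additional strength requirements [9], and the number of integer variables in extended formulations [13].

Hojny's bound weakens quickly as $m$ grows. One can postpone this artificially by adding isolated edges to his graph, each of which uses up one inequality, but doubling the size removes the effect. The meaningful question is therefore whether large coefficients can be forced when $m$ is large both in absolute terms and relative to $\theta(G)$. Our main result shows that they can. It already holds for *split graphs*, whose nodes can be partitioned into a clique and a stable set.

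**Theorem 1.** *Let $\kappa\in[0,1)$ and $\varepsilon>0$. For every sufficiently large $n$, there is a split graph $G$ with $n$ nodes and $\theta(G)\le n^\kappa$ such that, for every $\mu\in[\kappa,1]$, each binary formulation of $\mathcal S(G)$ of size at most $n^\mu$ satisfies*
$$\log(2W)\ \ge\ n^{\frac{1-\mu}{1-\kappa}-\varepsilon}.$$

For $\mu>\kappa$, the bound of [8] gives the exponent $1-\mu$. For example, if $\kappa=0.9$ and $\mu=0.91$, then Theorem 1 raises the number of bits from about $n^{0.09}$ to $n^{0.9-o(1)}$. Taking $\kappa=1-\varepsilon$ and $\mu=\kappa+\varepsilon^2/2$ shows that height $2^{n^{1-\varepsilon}}$ can be necessary with more than $n^{1-\varepsilon}$ inequalities, although polynomially fewer inequalities describe the set. By the two formulations above, neither occurrence of $n^{1-\varepsilon}$ can be replaced by a superlinear function.

The same construction gives fully exponential coefficients for an unbounded number of inequalities.

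**Theorem 2.** *There is a constant $c_0>0$ with the following property. For every sufficiently large $n$ and every positive integer $k\le n^{c_0/\log\log n}$, there is a split graph $G$ with $n$ nodes and $\theta(G)\le k$ such that each binary formulation of $\mathcal S(G)$ of size $m$ satisfies $\log(2W)\ge c_0\,(k/m)^3\,n$.*

In the second part of the article, we limit how much further these results can go.

**Theorem 3.** *Let $G$ be a graph with $n$ nodes and at least one edge.*

*(a) For every $r\in[n]$, there is a binary formulation of $\mathcal S(G)$ of size at most $r\,\theta(G)$ with $\log W\le 1+(n/r+2)\log(r+1)$.*

*(b) If $\varepsilon>0$ and $n$ is sufficiently large in terms of $\varepsilon$, there is a binary formulation of $\mathcal S(G)$ of size at most $\theta(G)+\varepsilon n$ with $W\le 2^{\varepsilon n}$.*

By Part (a), the exponent in Theorem 1 cannot exceed $1+\kappa-\mu$. It is thus optimal for $\kappa=0$ and, for every $\kappa$, in the limit $\mu\to\kappa$. For $0<\kappa<\mu<1$, a gap remains. Part (b) shows that Theorem 2 fails if $k$ is linear in $n$. Hence, the number of surplus inequalities and the number of required bits can simultaneously be almost linear, but they cannot both be linear.

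## 2 Almost Linear Size Formulations May Require Large Coefficients

We derive Theorems 1 and 2 from a common construction, which we outline first.

**The strategy** Up to relabeling, the graph of [8] is a *ladder*. It consists of a stable set $u_1,\dots,u_\ell$ and a clique $w_1,\dots,w_\ell$, where $u_i$ and $w_j$ are adjacent if and only if $i\ge j$. The edges $\{u_i,w_i\}$ are called *critical*. The argument of [8] is that an inequality cutting off several critical edges has superincreasing coefficients on their $u$-nodes.

We place $k$ ladders on the same $n$ nodes. If they shared no pair $\{u,w\}$, we would have $k\ell^2\le n^2$, so $k$ and $\ell$ could not both be close to $n$. The ladders must therefore overlap heavily, and each of them may destroy non-edges on which the argument for another ladder relies. To control this, we label the critical edges of each ladder by words of length $d$, and we call two words close if they differ in few positions. We establish three properties.

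(P1) A valid inequality can cut off two critical edges with close labels only if they belong to the same ladder.

(P2) If two critical edges of one ladder have close labels, the non-edge between them survives.

(P3) On a large set of words, a positive integer function that is superincreasing among close words attains a very large value.

The first two properties come from constructions of Ruzsa–Szemerédi graphs [12]. We use the spheres of Behrend [3], which also underlie [1], and the nearly orthogonal directions of Fischer et al. [6], see also [7]. The third property is in the spirit of the depth-robust graphs of Erdős, Graham, and Szemerédi [5].

**The construction** Let $N$, $s$, and $a$ be positive integers. Put $Q=[N]^s$ and $q=|Q|$.

**Definition 4.** A *block of density* $\omega>0$ consists of a nonempty set $Z\subseteq\{0,\dots,a\}^s$ and sets $Q_z\subseteq Q$, $z\in Z$, with $|Q_z|\ge\omega q$, such that for all $y,z,z'\in Z$,
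$$z+z'-2y\in Q_y-Q_y\quad\Longrightarrow\quad y=z=z'.\tag{1}$$

**Lemma 5.** *(a) If $N\ge2$, there is a block with $a=N-1$, $|Z|\ge q/(sN^2)$, and $\omega=1/(2sN^2)$.*

*(b) If $s$ is even, there is a block with $a=1$, $|Z|\ge e^{s/16}$, and $\omega=1/9$.*

*Proof.* Suppose that, for integers $\beta\ge0$ and $g\ge1$, the set $Z$ satisfies $\langle z,z\rangle=\beta$ for all $z\in Z$ and $\langle z,z'\rangle\le\beta-g$ for all distinct $z,z'\in Z$. Let $p=\lceil 2\beta/g\rceil+1$, and divide the residues modulo $pg$ into $p$ intervals of $g$ consecutive residues. For $y\in Z$, classify the points $v\in Q$ by the interval containing $\langle y,v\rangle \bmod pg$. Let $Q_y$ be a largest class, so that $|Q_y|\ge q/p$.

If $z+z'-2y\in Q_y-Q_y$, then
$$t=(\beta-\langle y,z\rangle)+(\beta-\langle y,z'\rangle)$$
is congruent modulo $pg$ to an integer of absolute value less than $g$. Unless $y=z=z'$, however, we have $g\le t\le2\beta\le pg-g$. This proves (1).

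For (a), the squared norm takes at most $sN^2$ values on $\{0,\dots,N-1\}^s$. Let $Z$ consist of the vectors attaining a most frequent value $\beta$. Then we can take $g=1$, and $p=2\beta+1\le 2sN^2$.

For (b), let $\beta=s/2$ and $g=\lceil\beta/4\rceil$. By Hoeffding's inequality, a Hamming ball of radius $g-1$ contains at most an $e^{-\beta/8}$ fraction of $\{0,1\}^\beta$. We can thus greedily choose at least $e^{\beta/8}$ binary vectors $x$ with pairwise distance at least $g$. The vectors $(x,\mathbf 1-x)$ form a suitable set $Z$, and $p\le9$. $\square$

Fix a block and positive integers $d$ and $\Delta$. We regard the elements of $Q^d$ and $Z^d$ as words with $d$ *positions*, each holding a vector in $\mathbb Z^s$. Two words are *close* if they differ in fewer than $\Delta$ positions. In particular, each word is close to itself. Choose any linear order on $Q$, and let $\prec$ be the lexicographic order on $Q^d$ in which position 1 is the most significant.

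Let $K\subseteq Z^d$ be a set of $k$ words such that no two distinct words in $K$ are close. For $z\in K$, put $Q_z=Q_{z_1}\times\dots\times Q_{z_d}$. The graph $G_K$ has the nodes
$$u(v+z)\quad\text{and}\quad w(v-z),\qquad z\in K,\ v\in Q_z.$$
A node is determined by its letter and its integer vector, so different pairs $(z,v)$ may give the same node. There are at most $2(N+a)^{sd}$ nodes. The $w$-nodes form a clique, and the remaining edges are
$$\{u(v+z),\,w(v'-z)\},\qquad z\in K,\quad v,v'\in Q_z,\quad v\succeq v'.\tag{2}$$
The edges $e(z,v)=\{u(v+z),w(v-z)\}$ are called *critical*.

For fixed $z$, the edges (2) and the clique form a threshold graph. To obtain its sequence, list first the $w$-nodes that do not occur in (2) for this $z$. Then list the pairs $u(v+z),w(v-z)$ in decreasing order of $v$, and finally the remaining $u$-nodes. The dominating nodes are the $w$-nodes. Hence, $G_K$ is a split graph with $\theta(G_K)\le k$.

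**Characterization of adjacency** Among critical edges with close labels, the ladders do not interfere with each other.

**Lemma 6.** *Let $z,z'\in K$, and let $v\in Q_z$ and $v'\in Q_{z'}$ be close. Then $u(v+z)$ and $w(v'-z')$ are adjacent if and only if $z=z'$ and $v\succeq v'$.*

*Proof.* The condition is sufficient by (2). Conversely, if the nodes are adjacent, there are $y\in K$ and $t,t'\in Q_y$ with $t\succeq t'$ such that
$$v+z=t+y\qquad\text{and}\qquad v'-z'=t'-y.$$
In each position $i$ with $v_i=v'_i$, subtraction gives $z_i+z_i'-2y_i=t_i-t_i'$. Thus $y_i=z_i=z_i'$ by (1). The words $y,z,z'\in K$ are therefore pairwise close, and hence equal. It follows that $v=t\succeq t'=v'$. $\square$

For $S\subseteq Q^d$, we call $f\colon S\to\mathbb Z_{>0}$ *locally superincreasing* if
$$f(v)>\sum_{\substack{v'\in S:\ v'\prec v,\\ v'\text{ close to }v}}f(v')\qquad\text{for all }v\in S.\tag{3}$$
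Since $f$ is positive, its restrictions to subsets of $S$ are locally superincreasing as well.

**Proposition 7.** *If $\mathcal S(G_K)$ has a binary formulation of size $m$ and height $W$, then there are a set $S\subseteq Q^d$ with $|S|\ge(k/m)\,\omega^dq^d$ and a locally superincreasing function $f\colon S\to[W]$.*

*Proof.* There are at least $k\omega^dq^d$ pairs $(z,v)$ with $z\in K$ and $v\in Q_z$. Hence, some inequality $\langle c,x\rangle\le\delta$ of the formulation cuts off the incidence vector of $e(z,v)$ for at least $k\omega^dq^d/m$ of them. Let $S$ consist of the words $v$ that occur in these pairs.

Suppose that the inequality cuts off $e(z,v)=\{u,w\}$ and $e(z',v')=\{u',w'\}$, where $v$ and $v'$ are close. If $z\ne z'$, then $\{u,w'\}$ and $\{u',w\}$ are stable by Lemma 6. This gives the contradiction
$$2\delta<c_u+c_w+c_{u'}+c_{w'}\le2\delta.$$
Thus $z=z'$. In particular, each $v\in S$ occurs with a unique word $z(v)$, which proves the bound on $|S|$.

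Define $f(v)=c_{u(v+z(v))}$. Fix $v\in S$, and let $z=z(v)$ and $w=w(v-z)$. Every word $v'$ in the sum (3) satisfies $z(v')=z$. The corresponding nodes $u(v'+z)$ are distinct, and by Lemma 6 they form a stable set together with $w$. Therefore,
$$c_w+\sum_{v'}f(v')\le\delta<c_w+f(v),$$
which is (3). Since $\{w\}$ is stable, we also have $c_w\le\delta$, and so $f(v)>0$. $\square$

**A lower bound on the size of coefficients** It remains to establish (P3). Condition (3) only compares close words, but we show that its effects in different positions multiply.

For $R\subseteq[d]$ and $i\in[d]$, let
$$R_i=\{i\}\cup\{j\in R: j>i\}.$$
Agreement in all positions outside $R_i$ is an equivalence relation on a set $S\subseteq Q^d$. We call its classes the *$i$-fibers* of $S$.

**Definition 8.** Let $R\subseteq[d]$ and $b\in\mathbb R_{>0}^d$. A nonempty set $S\subseteq Q^d$ is *$(R,b)$-branching* if, for every $i\in[d]$, the words of each $i$-fiber of $S$ take at least $b_i$ different values in position $i$.

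**Lemma 9.** *Let $S$ be $(R,b)$-branching, where $|R|+2<\Delta$. If $f\colon S\to[W]$ is locally superincreasing, then*
$$\log(2W)\ge\prod_{i=1}^d\frac{b_i}{4}.$$

*Proof.* Let $I=\{i\in[d]:b_i\ge4\}$. The assertion is clear if $I=\emptyset$, so suppose otherwise. Define the *spread* of a fiber $\Phi$ as $\log(\max_\Phi f/\min_\Phi f)$. We show by downward induction on $i\in I$ that every $i$-fiber has spread at least
$$B_i=\prod_{j\in I,\ j\ge i}(b_j-2).$$

Let $i=\max I$. An $i$-fiber consists of $t\ge b_i$ pairwise close words $v^1\prec\dots\prec v^t$. Repeated use of (3) gives $f(v^t)\ge2^{t-2}f(v^1)$, so the spread is at least $b_i-2$.

Now let $i<i'$ be consecutive elements of $I$. From a given $i$-fiber, choose $t\ge b_i$ words $v^1,\dots,v^t$ whose entries in position $i$ are strictly increasing. Let $\Phi_j$ be the $i'$-fiber containing $v^j$.

All words in $\Phi_1\cup\dots\cup\Phi_t$ agree outside $R\cup\{i,i'\}$, so they are pairwise close. They also agree in all positions before $i$. Since $i\notin R_{i'}$, every word of $\Phi_j$ has the entry $v^j_i$ in position $i$. Consequently, all words of $\Phi_j$ precede all words of $\Phi_{j+1}$, and (3) yields $\max_{\Phi_j}f<\min_{\Phi_{j+1}}f$. Adding the spreads of $\Phi_2,\dots,\Phi_{t-1}$, we obtain
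$$\log f(v^t)-\log f(v^1)\ge(t-2)B_{i'}\ge B_i.$$
This completes the induction.

As $f\ge1$, we conclude that $\log W\ge\prod_{i\in I}(b_i-2)$. The assertion follows because $b_i-2\ge b_i/4$ for $i\in I$, and $b_i/4<1$ for $i\notin I$. $\square$

To find branching sets, we use a standard pruning argument.

**Lemma 10.** *Let $Y$ be a nonempty finite set with $d$ given partitions, and let $S\subseteq Y$ satisfy $|S|\ge\sigma|Y|$ for some $\sigma>0$. Then there is a nonempty set $S'\subseteq S$ such that $|\Phi\cap S'|\ge(\sigma/d)|\Phi|$ for every class $\Phi$ of these partitions that meets $S'$.*

*Proof.* Start with $S'=S$. As long as some class $\Phi$ violates the condition, remove $\Phi\cap S'$ from $S'$. Each class is treated at most once and causes fewer than $(\sigma/d)|\Phi|$ removals. Fewer than $\sigma|Y|$ elements are removed in total, so $S'$ stays nonempty. $\square$

The case $R=\emptyset$ already suffices for Theorem 2.

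*Proof of Theorem 2.* Let $s=2\lfloor\log n/(8\log\log n)\rfloor$, and let $N$ be the largest integer with $2(N+1)^{3s}\le n$. For large $n$, we have $2(s+1)^{3s}\le2n^{3/4}\le n$, and thus $N\ge s$. By the maximality of $N$,
$$n<2(N+2)^{3s}\le 2e^6N^{3s}=2e^6q^3.$$
Take the block of Lemma 5(b). If $c_0$ is small enough, then $k\le e^{s/16}\le|Z|$. Put $d=\Delta=3$, and let $K$ consist of $k$ words of the form $(z,z,z)$. Let $G$ arise from $G_K$ by adding isolated nodes until there are $n$ nodes. Then $G$ is a split graph with $\theta(G)\le k$. Setting the new variables to zero turns a formulation of $\mathcal S(G)$ into one of $\mathcal S(G_K)$.

Given a formulation of size $m$ and height $W$, take $S$ and $f$ from Proposition 7. We have $|S|\ge\sigma q^3$ for $\sigma=k/(9^3m)$. Apply Lemma 10 to $Y=Q^3$ with its three partitions into axis-parallel lines. The resulting set is $(\emptyset,b)$-branching with $b_i=\sigma q/3$. Lemma 9 gives
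$$\log(2W)\ge\Big(\frac{\sigma}{12}\Big)^3q^3\ge\frac{1}{2e^6\,(12\cdot9^3)^3}\Big(\frac km\Big)^3n.\qquad\square$$

For Theorem 1, the set $S$ can be so sparse that no two of its words differ in just one position. The positions in $R$ then serve to compensate for a change in position $i$. We choose $R$ at random, using an entropy analogue of the sampling argument of Karger, Klein, and Tarjan [11].

**Lemma 11.** *Let $r\in[d-1]$ and $\lambda=1+d\log q$. Every $S\subseteq Q^d$ with $|S|\ge\sigma q^d$, where $\sigma>0$, contains an $(R,b)$-branching set with $|R|=r$ and*
$$\prod_{i=1}^d b_i\ \ge\ \frac{\sigma^{d/r}\,q^d}{2\,(4d^2\lambda^{2d+1})^d}.$$

*Proof.* Let $X$ be uniformly distributed on $S$, and let $H$ denote Shannon entropy. For $R\subseteq[d]$, define
$$h_i(R)=\log q-H\big(X_i\mid X_{[d]\setminus R_i}\big).$$
If $i\in R$, then $[d]\setminus R_i$ consists of $[d]\setminus R$ and the elements of $R$ smaller than $i$. For $|R|=r$, the chain rule therefore gives
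$$\sum_{i\in R}h_i(R)=r\log q-H(X)+H(X_{[d]\setminus R})\le d\log q-\log|S|\le\log\frac1\sigma.\tag{4}$$

Choose $R$ uniformly among the $r$-subsets of $[d]$. The value $h_i(R)$ depends only on $R\setminus\{i\}$. It does not increase when this set grows, because we then condition on fewer positions. Given $i\in R$, the set $R\setminus\{i\}$ is a uniform $(r-1)$-subset of $[d]\setminus\{i\}$. Given $i\notin R$, it is a uniform $r$-subset. Hence,
$$\mathbb E[h_i(R)]\le\mathbb E[h_i(R)\mid i\in R]=\frac dr\,\mathbb E\big[h_i(R)\,\mathbf 1_{i\in R}\big].$$
Summing over $i$ and using (4), we find an $r$-set $R$ with
$$\sum_{i=1}^dH\big(X_i\mid X_{[d]\setminus R_i}\big)\ge\log\big(\sigma^{d/r}q^d\big).\tag{5}$$
We fix this set $R$.

For $v\in S$, let $\alpha_i(v)$ be the size of the $i$-fiber of $S$ containing $v$. Let $\alpha_i'(v)$ be the number of words in this fiber that agree with $v$ in position $i$. The function
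$$F(v)=\sum_{i=1}^d\log\frac{\alpha_i(v)}{\alpha_i'(v)}$$
takes values in $[0,d\lambda-1]$, and its mean $M$ over $S$ is the left-hand side of (5). If $\pi$ is the fraction of words with $F(v)\ge M-1$, then $M\le M-1+\pi d\lambda$. Thus $\pi\ge1/(d\lambda)$.

Classify these words by the $2d$ integers $\lfloor\log\alpha_i(v)\rfloor$ and $\lfloor\log\alpha_i'(v)\rfloor$, each of which has at most $\lambda$ possible values. A largest class $S_1$ satisfies $|S_1|\ge\tau|S|$, where $\tau=1/(d\lambda^{2d+1})$. Fix $v^0\in S_1$. Apply Lemma 10 to the subset $S_1$ of $Y=S$, using the partitions of $S$ into $i$-fibers, and let $S'$ be the resulting set.

Every $i$-fiber of $S'$ contains at least $\tau\alpha_i(v^0)/(2d)$ words. At most $2\alpha_i'(v^0)$ of them share the same entry in position $i$. Thus, $S'$ is $(R,b)$-branching with
$$b_i=\frac{\tau}{4d}\cdot\frac{\alpha_i(v^0)}{\alpha'_i(v^0)}.$$
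Finally, $\prod_ib_i=(\tau/(4d))^d\,2^{F(v^0)}\ge(\tau/(4d))^d\,2^{M-1}$, and (5) gives the claimed bound. $\square$

*Proof of Theorem 1.* Let $0<\eta<(1-\kappa)/3$ be a constant to be specified below. Fix an integer $d\ge3/\eta$ and an integer $r$ with
$$(1-\kappa-3\eta)\,d\le r\le(1-\kappa-2\eta)\,d-2.$$
Fix also $N\ge2$ with $\log N\ge(1-\eta)\log(2N)$. For large $n$, let $s$ be the largest integer with $2(2N)^{sd}\le n$, and take the block of Lemma 5(a). Since $d$ and $N$ are constants,
$$q^d\ge n^{1-\eta-o(1)},\qquad |Z|\ge q\,n^{-o(1)},\qquad\omega\ge n^{-o(1)}.$$

Put $\Delta=r+3$. Each word in $Z^d$ is close to at most $2^d|Z|^{r+2}$ words. A greedy choice thus produces at least
$$2^{-d}|Z|^{d-r-2}\ge n^{(1-\eta)(\kappa+2\eta)-o(1)}$$
words no two of which are close. As $(1-\eta)(\kappa+2\eta)>\kappa$, we can let $K$ consist of $k=\lfloor n^\kappa\rfloor$ of them. As before, let $G$ arise from $G_K$ by adding isolated nodes until there are $n$ nodes. Then $\theta(G)\le n^\kappa$.

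Consider a formulation of size at most $n^\mu$ and height $W$. Proposition 7 provides a locally superincreasing function $f\colon S\to[W]$ with $|S|\ge\sigma q^d$, where $\sigma=n^{\kappa-\mu-o(1)}$. We restrict $f$ to the set given by Lemma 11 and apply Lemma 9. Because $d$ is constant and $\lambda=O(\log n)$, this yields
$$\log(2W)\ge\sigma^{d/r}q^d\,n^{-o(1)}\ge n^{\,1-\eta-\frac{\mu-\kappa}{1-\kappa-3\eta}-o(1)},$$
where the $o(1)$ terms do not depend on $\mu$. As $\eta\to0$, the quantity $1-\eta-\frac{\mu-\kappa}{1-\kappa-3\eta}$ tends to $\frac{1-\mu}{1-\kappa}$ uniformly for $\mu\in[\kappa,1]$. Choosing $\eta$ small in terms of $\kappa$ and $\varepsilon$ completes the proof. $\square$

## 3 Additional Inequalities Allow Smaller Coefficients

We now turn to Theorem 3. Starting from a cover of $G$ by threshold graphs, we divide each threshold sequence into intervals. Edges between different intervals can be cut off with small coefficients, so only the edges inside intervals need further attention.

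**The construction** Let $T$ be a threshold graph on $V$ with a fixed threshold sequence. A partition of this sequence into intervals *separates* an edge of $T$ if its ends lie in different intervals.

**Lemma 12.** *Let $t\ge1$ be real. For every partition of the threshold sequence into at most $t$ intervals, there is a valid inequality for $\mathcal S(T)$ that cuts off all separated edges. Its coefficients and right-hand side are positive integers of size at most $2(1+n/t)^t$.*

*Proof.* Let $I_1,\dots,I_p$ be the intervals in their natural order. Put $\Gamma_j=\prod_{l=j}^p(|I_l|+1)$ and $\Gamma_{p+1}=1$. Give a node in $I_j$ the coefficient $2\Gamma_1-\Gamma_j+1$ if it is dominating, and $\Gamma_{j+1}$ otherwise. Let the right-hand side be $2\Gamma_1$.

The non-dominating nodes in $I_j\cup\dots\cup I_p$ have total coefficient at most $\sum_{l\ge j}|I_l|\Gamma_{l+1}=\Gamma_j-1$. A stable set contains at most one dominating node, and it contains no predecessor of such a node. The inequality is therefore valid.

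The later end of a separated edge is a dominating node in some $I_j$. The other end lies in an earlier interval and has coefficient at least $\Gamma_j$, so the edge is cut off. Finally, the inequality of arithmetic and geometric means gives $\Gamma_1\le(1+n/p)^p\le(1+n/t)^t$. $\square$

If $T$ is a subgraph of $G$, this inequality is valid for $\mathcal S(G)$. Since the coefficients are positive, a collection of such inequalities is a binary formulation as soon as it cuts off every edge of $G$.

**An upper bound on the size of coefficients** For Part (b), we adapt the regularity argument for induced matchings that goes back to Ruzsa and Szemerédi [12]. The *density* of two disjoint node sets $A$ and $B$ is the fraction of pairs in $A\times B$ that are edges. The pair $(A,B)$ is *$\eta$-regular* if, for all $A'\subseteq A$ and $B'\subseteq B$ with $|A'|\ge\eta|A|$ and $|B'|\ge\eta|B|$, the densities of $(A',B')$ and $(A,B)$ differ by at most $\eta$.

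We use Szemerédi's regularity lemma [14] in the following form. For every $\eta\in(0,1)$, there is a $P$ such that the nodes of every graph with at least $P$ nodes can be partitioned into $p$ parts, where $1/\eta\le p\le P$, the sizes of the parts differ by at most one, and all but at most $\eta p^2$ pairs of parts are $\eta$-regular.

*Proof of Theorem 3.* Let $k=\theta(G)\le n$. By [4], there are threshold graphs $T_1,\dots,T_k$ on $V$ whose edge sets have union $E$. Fix a threshold sequence for each of them.

(a) For each $T_i$ and each residue $j$ modulo $r$, split the sequence after every position congruent to $j$. This gives $r$ partitions with at most $n/r+2$ intervals each, and every edge of $T_i$ is separated by at least one of them. Lemma 12 yields $rk$ inequalities of height at most $2(r+1)^{n/r+2}$.

(b) We may assume $\varepsilon<1$. Fix a positive integer $L$ with $(2/L)\log(L+1)<\varepsilon$. Partition the sequence of each $T_i$ into $\lceil n/L\rceil$ intervals of at most $L$ nodes. Let $D$ be the set of edges of $G$ that are not a separated edge of any $T_i$. Assign each edge of $D$ to one graph $T_i$ containing it, and let $D_i$ be the set of edges assigned to $T_i$. We claim that, for large $n$,
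$$|D|\le\varepsilon n^2/L^2.\tag{6}$$

Apply the regularity lemma to $(V,D)$ with $\eta=\varepsilon/(11L^4)$. Call an edge of $D$ *exceptional* if it lies inside a part, in a pair that is not $\eta$-regular, or in a pair of density at most $\eta$. Each part has at most $2n/p$ nodes, so there are at most $7\eta n^2$ exceptional edges.

Fix $i\in[k]$ and consider the sequence of $T_i$. In each part $A$, mark the first $\lceil\eta|A|\rceil$ nodes. Mark also its last $\lceil\eta|A|\rceil$ dominating nodes, or all of them if there are fewer. At most $2(\eta n+P)$ intervals contain a marked node, and each interval contains at most $L^2$ edges of $D_i$.

Let $\{u,w\}\in D_i$ lie in an interval without marked nodes, where $w$ is the later end and hence dominating. We show that this edge is exceptional. We may assume that $u$ and $w$ belong to different parts $A$ and $B$. By the marking rule, there are at least $\eta|A|$ nodes of $A$ in earlier intervals and at least $\eta|B|$ dominating nodes of $B$ in later intervals. Every pair between these two sets is a separated edge of $T_i$, and so does not belong to $D$. Thus, $(A,B)$ is not $\eta$-regular or has density at most $\eta$, as required.

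For $n\ge P/\eta$, summing over $i$ gives
$$|D|\le7\eta n^2+2kL^2(\eta n+P)\le11L^2\eta n^2,$$
which proves (6).

If $|D_i|\le n/L$, we split the sequence of $T_i$ once more between the ends of each edge of $D_i$. The refined partition has at most $2n/L+1$ intervals, and we use the single inequality of Lemma 12. If $|D_i|>n/L$, we use instead the $L$ inequalities from Part (a) for $T_i$. In both cases, we cut off $D_i$ and all edges of $T_i$ that were separated originally. Hence, we obtain a binary formulation of $\mathcal S(G)$.

By (6), the second case occurs for at most $\varepsilon n/L$ indices, so the size is at most $k+\varepsilon n$. The height is at most $2(L+1)^{2n/L+2}$, which is at most $2^{\varepsilon n}$ for large $n$. $\square$

Two questions remain open. The first is the correct exponent in Theorem 1 for $0<\kappa<\mu<1$, which lies between $(1-\mu)/(1-\kappa)$ and $1+\kappa-\mu$. The second is whether Theorem 2 extends to $k=n^{\Omega(1)}$.
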